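# Learning Hamiltonians at Long Times: Connectivity Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a random Hamiltonian $H=\sum_u h_uP_u$ on a known family of Pauli strings can be recovered, up to scale, from $U=e^{-\mathrm iHt}$ at one unknown and arbitrarily large time. Cedillo Vayson de Pradenne, Cotler and Huang showed that this is possible if the family satisfies an injectivity condition or passes a local rank test, which they verified by computer for a finite list of lattice models. We give an exact criterion. For every sufficiently large local family of bounded degree, polynomial-time recovery is possible if the anticommutation graph is connected. If the graph is disconnected, no number of queries independent of the time suffices, even for Gaussian coefficients. The main step is an inverse-polynomial lower bound on $\|[H,A]\|$ for all normalized $A\perp H$ in the span of the family. It needs no lattice geometry and no certificate, and it implies weak equilibration for every such connected model.

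## 1. Introduction

Which interactions can be identified from a single long-time evolution? Energy conservation suggests a method. The Hamiltonian commutes with $U=e^{-\mathrm iHt}$ for every $t$, so one can search the span of the candidate terms for the observable that $U$ changes least [LZH20]. The method is efficient if all other directions in the span change by an inverse-polynomial amount.

Cedillo Vayson de Pradenne, Cotler and Huang [CCH26] reduced this requirement to a lower bound on the *static commutator gap*, the minimum of $\|[H,A]\|^2$ over normalized $A\perp H$ in the span. They proved such a bound in two cases. In the first, the anticommutation graph is connected and different anticommuting pairs of terms have different products. In the second, the family is geometrically local and a certain matrix attached to each site has a one-dimensional kernel. They checked this rank condition by computer on five lattices, for specific families of weight at most $4$ and range at most $2$.

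Both conditions can fail in simple models. Consider the chain with terms
$$X_j,\qquad Z_j,\qquad Z_jZ_{j+1},\qquad X_jZ_{j+1}.\tag{1.1}$$
Injectivity fails because $Z_j\cdot X_jZ_{j+1}\propto X_j\cdot Z_jZ_{j+1}$. The rank condition fails because no commutator of $Z_{c+1}$ with a term acts on site $c$, so the matrix at $c$ has a zero column. There is also an evident obstruction to any gap: if the terms split into two mutually commuting groups, the energy of each group is conserved separately.

We prove that, for large families of bounded degree, this is the only obstruction. The proof has two ingredients. The first is analytic. At a typical coefficient vector, an approximate conservation law can be differentiated with respect to the coefficients, at only polynomial cost (Appendix C.1). The second is combinatorial. The other terms can anticommute with a shortest path in the anticommutation graph in very few ways (Appendix C.2). Together, these force an approximately conserved observable to be nearly proportional to $H$ around every such path.

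## 2. Results

### 2.1 Setup and notation

On $n$ qubits we write $\langle A,B\rangle=2^{-n}\operatorname{tr}(A^\dagger B)$ and $\|A\|^2=\langle A,A\rangle$. Let $\mathcal V=\{P_u\}$ be a family of $N$ distinct nonidentity Hermitian Pauli strings, called *terms*, and let $W$ be their real span. The *anticommutation graph* $\mathcal G$ joins two terms when they anticommute. For $H=\sum_uh_uP_u$ and $U=e^{-\mathrm iHt}$, define
$$\pi_H=\min_{\substack{A\in W,\ A\perp H\\ \|A\|=1}}\|[H,A]\|^2,\qquad \pi_U=\min_{\substack{A\in W,\ A\perp H\\ \|A\|=1}}\|[U,A]\|^2 .$$

The family is *$(k,g)$-local* if each term acts on at most $k$ qubits and each qubit is acted on by at most $g$ terms. More generally, it is *$\Delta$-sparse* if

1. $\mathcal G$ has maximum degree at most $\Delta$, and
2. each nonidentity Pauli string is proportional to $P_uP_v$ for at most $\Delta$ ordered pairs $(u,v)$.

A $(k,g)$-local family is $2kg$-sparse. For the second condition, fix a qubit in the support of the product. One factor acts on that qubit, and it determines the other factor. The same argument applies to even Majorana monomials of bounded weight and degree.

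For $\rho\ge1$, a random vector $h$ is *$\rho$-spread* if $\mathbb Eh_u^2\le1$ for all $u$ and each $h_u$, conditioned on all the other coefficients, has a density bounded by $\rho$. After rescaling, this includes the uniform, Gaussian and smoothed ensembles of [CCH26]. It requires neither independence nor log-concavity.

### 2.2 Learning from one unknown evolution time

**Theorem 1 (Single-time learning, informal).** *Fix $k$ and $g$, and let $\mathcal V$ be any $(k,g)$-local family with $N\ge N_0(k,g)$ terms.*

*(a) Suppose $\mathcal G$ is connected, $h$ is $\mathrm{poly}(N)$-spread, and $t$ is uniform on $[0,T]$ for any $T\ge1/\mathrm{poly}(N)$. Then $\mathrm{poly}(N)/\varepsilon^2$ experiments with product inputs and single-qubit measurements recover $\pm h/\|h\|$ to error $\varepsilon$, with high probability and in polynomial time.*

*(b) Suppose $\mathcal G$ is disconnected and $h$ is standard Gaussian. Then any algorithm whose number of queries is bounded independently of $T$ achieves error $\varepsilon$ with probability $O(\varepsilon\sqrt N)$ as $T\to\infty$.*

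The precise statements are Corollary D.2 and Theorem D.4. Part (a) contains the certified families of [CCH26] at all large sizes. It also covers every $(k,g)$-local family that contains $X_j$ and $Z_j$ on each qubit and has a connected interaction hypergraph. Examples are the chain (1.1), and the dense families of any fixed weight $k\ge2$ and range on any connected bounded-degree graph.

Our estimator also depends more mildly on the gap. With the normalization $\|H\|^2=n$, it reaches operator-norm error $\varepsilon$ from $\widetilde O(27^knN^2\pi_U^{-2}\varepsilon^{-2})$ uses of $U$. The bound in [CCH26] is $\widetilde O(27^knN^3\pi_U^{-4}\varepsilon^{-2})$.

### 2.3 Commutator gaps from connectivity

**Theorem 2 (Commutator gap, informal).** *Fix $\Delta$. For every sufficiently large $\Delta$-sparse family with connected $\mathcal G$, and for $h$ and $t$ as in Theorem 1(a), with high probability*
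$$\pi_H\ge1/\mathrm{poly}(N)\qquad\text{and}\qquad\pi_U\ge1/\mathrm{poly}(N).$$

The static bound is Theorem C.1, and Proposition B.1 converts it into the dynamic bound.

To see the idea, suppose that $A$ commutes exactly with a generic $H$. Let $S$ be the sum of the terms on a long shortest path in $\mathcal G$. By genericity, $A$ deforms into a conserved quantity of $H+sS$. Only boundedly many terms touch the path, so some combination $X$ of the first few Taylor coefficients in $s$ vanishes on all of them. This $X$ commutes with the path and satisfies $[H,X]+[S,Y]=0$ for some $Y\in W$ supported on terms that touch the path.

Differentiating this new equation in the other coefficients shows that $X$ commutes with every term touching the path. Hence $[S,Y]=0$, which forces $Y\propto S$. Working back through the Taylor coefficients gives $A\propto H$ near the path. Appendix C carries out each step with inverse-polynomial errors.

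### 2.4 Weak equilibration

For Hermitian $A$ with $\|A\|=1$, we have $\langle A,U^\dagger AU\rangle=1-\tfrac12\|[U,A]\|^2$. Theorem 2 therefore extends the equilibration statement of [CCH26].

**Corollary 3 (Weak equilibration, informal).** *Under the hypotheses of Theorem 2, with high probability, every normalized $A\in W$ orthogonal to $H$ satisfies $\langle A,U^\dagger AU\rangle\le1-1/\mathrm{poly}(N)$.*

## 3. Discussion

For large local families of bounded degree, learnability at long times is decided by a graph search. If $\mathcal G$ has several large components, Theorem 1(a) applies to each one separately, so only their relative scales and signs are lost.

Neither structural hypothesis of Theorem 2 can simply be dropped. Some lower bound on the size is needed: for the family of all fifteen two-qubit strings, the traceless part of $H^2$ is a second conserved element of $W$. Some sparsity is also needed: if we adjoin a new qubit and pass to $\mathcal V\cup Z_0\mathcal V$, the graph stays connected, but $Z_0H$ is conserved and lies in the span.

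The exponent in our gap is a very large function of $\Delta$. Where the certificates of [CCH26] apply, their gap is quantitatively better and can be inserted into Theorem D.1. Their result for injective families also allows unbounded degree and deterministic coefficients, which we do not treat. It remains open whether connectivity gives an exponent independent of $\Delta$.

# Appendices

**Roadmap.**

- Appendix A discusses earlier work.
- Appendix B recalls the passage from static to dynamic gaps.
- Appendix C proves the static gap, which is the main new result.
- Appendix D gives the algorithm and the converse.

## A. Related work

The closest work is [CCH26], from which we take the problem, the two commutator gaps and the argument of Appendix B. Reconstruction from energy conservation was proposed by Li, Zou and Hsieh [LZH20], following correlation-matrix methods for stationary states [QR19, BAL19]. Shin, Lee and Oh [SLO26] avoid short evolution times but let the learner choose the times. Gong et al. [GMCCH26] learn smoothed Hamiltonians from short-time dynamics under restricted control.

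Absence of exact local conservation laws has been proved for many specific models, starting with Shiraishi [Shi19]. Lemma C.3 borrows his device of finding a commutator output with a single source. De Roeck, Hannani and Mehta [DHM26] pass from one nonintegrable member of a translation-invariant family to almost every member. These results allow conserved quantities of larger range than we do, but give no gap for arbitrary disordered families.

Anticommutation graphs also govern free-fermion solvability [CF20] and Pauli Lie algebras [ACEB24]. The moves in Appendix C.2 are the transvections familiar from that literature. Differentiating a generic kernel is classical: it underlies Kronecker's theory of singular pencils [Gan59] and the Duflo–Vergne theorem that generic coadjoint stabilizers are abelian [DV69]. Lemma C.2 is a quantitative form of this idea for approximate null vectors.

## B. From $[H,A]$ to $[U,A]$

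The following is the reduction in [CCH26, Appendix B], stated for an arbitrary time interval. We include their argument for completeness.

**Proposition B.1.** *Fix a nonzero $H\in W$, and let $t$ be uniform on an interval of length at least $\tau$. With probability at least $1-\delta$,*
$$\pi_U\ge\frac{\delta^2\,\pi_H}{80N^2(\|H\|_{\rm op}+1/\tau)^2}.$$

*Proof.* Put $\zeta=\delta/(4N(\|H\|_{\rm op}+1/\tau))$. Call a nonzero energy difference $\omega$ *resonant* if $t$ is within $\zeta$ of $(2\pi/\omega)\mathbb Z$. This has probability at most $2\zeta(|\omega|/2\pi+1/\tau)\le\delta/(2N)$. Otherwise $|e^{-\mathrm i\omega t}-1|\ge2\zeta|\omega|/\pi$.

Let $\Pi$ keep the matrix entries, in the energy basis, whose energy difference is resonant. Let $E_1,\dots,E_r$, with $r\le N$, be an orthonormal basis of $\mathrm i[H,W]$. Then $\mathbb E\sum_j\|\Pi E_j\|^2\le\delta/2$, so the sum is at most $1/2$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives $\|\Pi[H,A]\|^2\le\frac12\|[H,A]\|^2$ for all $A\in W$. The nonresonant entries then give $\|[U,A]\|^2\ge\frac12(2\zeta/\pi)^2\|[H,A]\|^2$. ∎

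## C. Commutator gaps

**Theorem C.1 (Static gap).** *For every integer $\Delta\ge2$ there is a constant $C(\Delta)$ with the following property. Let $\mathcal V$ be $\Delta$-sparse, with $\mathcal G$ connected and $N\ge\Delta^{\Delta+4}$. Let $h$ be $\rho$-spread, and let $0<\delta<1$. Then, with probability at least $1-\delta$,*
$$\pi_H\ge\Big(\frac{\delta}{\rho N}\Big)^{C(\Delta)}.$$

We work in the real space of Hermitian operators and write $D_AB=\frac{\mathrm i}2[A,B]$. The map $D_A$ is skew-symmetric, and
$$D_AB=-D_BA,\qquad D_AD_B-D_BD_A=D_{D_AB}.\tag{C.1}$$
If $A$ is a combination of $s$ Pauli strings, then $\|D_A\|_{\rm op}\le\|A\|_{\rm op}\le\sqrt s\,\|A\|$.

### C.1 Differentiating approximate null vectors

Let $B(s)=B_0+sB_1$ be a real matrix pencil with $m$ columns. For $1\le j\le m$, let $f_j(s)$ be the sum of the squares of its $j\times j$ minors. This is a polynomial of degree at most $2m$. Call the pencil *$\gamma$-regular* if each $f_j$ either vanishes identically or has no complex root with $|s|<\gamma$.

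**Lemma C.2.** *Let $B(s)$ be $\gamma$-regular, and let $\eta>0$. If $\|a_0\|\le1$ and $\|B_0a_0\|\le\eta$, then there are vectors $a_1,a_2,\dots$ with*
$$\|a_j\|\le4(m^3/\gamma)^j,\qquad\|B_0a_j+B_1a_{j-1}\|\le4(m^3/\gamma)^j\,\eta .$$

*Proof.* Let $\widetilde B(s)=\binom{B(s)}{\eta I}$, which has full column rank. With $f_0=1$, Cauchy–Binet gives
$$f(s):=\det\big(\widetilde B(s)^\top\widetilde B(s)\big)=\sum_{j=0}^m\eta^{2(m-j)}f_j(s).$$
For real $|s|\le\gamma/m$, factoring $f_j$ over its roots gives $f_j(s)\le(1+1/m)^{2m}f_j(0)$. Hence $f(s)\le e^2f(0)$.

Put $\lambda=\|\widetilde B(0)a_0\|\le\sqrt2\,\eta$. Choose a basis of the domain and an orthonormal basis of the target in which
$$a_0=\lambda e_1,\qquad\widetilde B(s)=\binom{G(s)}{F(s)},\qquad G(0)=I,\quad F(0)=0 .$$
This change of bases preserves the ratio $f(s)/f(0)$. Define the polynomial curve $a(s)=\lambda\operatorname{adj}(G(s))e_1$, so that $a(0)=a_0$.

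The upper block of $\widetilde B(s)a(s)$ is $\lambda\det G(s)\,e_1$. The $i$th entry of the lower block is $\lambda$ times the determinant of $G(s)$ with its first row replaced by the $i$th row of $F(s)$. These determinants are distinct maximal minors of $\widetilde B(s)$. By Cauchy–Binet again, in the original norms,
$$\|B(s)a(s)\|^2+\eta^2\|a(s)\|^2\le\lambda^2f(s)/f(0)\le16\eta^2\qquad(|s|\le\gamma/m).$$

Markov's polynomial inequality states that $\sup|q'|\le(m^2/w)\sup|q|$ on $[-w,w]$ when $\deg q\le m$. It extends to vector-valued $q$ by taking inner products with unit vectors. Apply it $j$ times to $a(s)$ and to $B(s)a(s)$, and let $a_j$ be the coefficient of $s^j$ in $a(s)$. ∎

The lemma assumes no lower bound on any singular value, and one regularity condition serves for all $\eta$.

### C.2 Anticommutation patterns along a shortest path

Let $\ell$ be the smallest even integer with $\ell\ge6$ and $\ell>\Delta$, so that $\ell\le\Delta+4$. A ball of radius $\ell-2$ in $\mathcal G$ has fewer than $\Delta^{\ell-1}<N$ vertices. Hence every term $P_z$ starts a shortest path $p_1=P_z,p_2,\dots,p_\ell$ on $\ell$ vertices. Fix one such path for each $z$. All the notation below depends on $z$. Set
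$$S=p_1+\dots+p_\ell,\qquad L=D_S .$$

The *pattern* of a Pauli string is the set of $j\in[\ell]$ for which it anticommutes with $p_j$. The pattern of $p_j$ itself is $\partial_j=\{j-1,j+1\}\cap[\ell]$. Call a pattern *short* if it is nonempty and its elements differ by at most $2$. Because the path is a shortest path, every term has an empty or short pattern.

Let $\mathcal R$ be the set of terms with empty pattern, and $\mathcal T$ the set of the remaining terms. Then $|\mathcal T|\le\Delta\ell$, and $\mathcal T$ contains the path and all neighbors of $p_1$. Write $H=H_{\mathcal R}+H_{\mathcal T}$ accordingly, and put
$$W_{\mathcal R}=\operatorname{span}\mathcal R,\qquad W^\circ_{\mathcal T}=\operatorname{span}(\mathcal T\setminus\{p_1\}),\qquad W^\circ=W_{\mathcal R}\oplus W^\circ_{\mathcal T}.$$
For $X\in W_{\mathcal R}$, the map $D_X$ preserves patterns and commutes with $L$.

Since $\ell$ is even, the adjacency matrix of the path is invertible over $\mathbb F_2$. Every $\sigma\subseteq[\ell]$ is therefore the pattern of exactly one product of path terms, up to phase. Choose a Hermitian representative $\Gamma_\sigma$, with $\Gamma_{\partial_j}=p_j$. The operators $\Gamma_\sigma Q$, where $Q$ ranges over the strings of empty pattern, form the Pauli basis up to signs. In this basis,
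$$L(\Gamma_\sigma Q)=(L\Gamma_\sigma)Q,\qquad L\Gamma_\sigma=\sum_{j\in\sigma}\pm\Gamma_{\sigma\triangle\partial_j}.\tag{C.2}$$

For $j\in\sigma$, we say that $\sigma\triangle\partial_j$ is the *neighbor* of $\sigma$ obtained by the *move* at $j$. It still contains $j$, so it is nonempty and the relation is symmetric. Different moves give different neighbors.

The short patterns are of four kinds:

- the members of $\mathsf M=\{\{1\},\{1,2\},\{2,3\},\dots,\{\ell-1,\ell\},\{\ell\}\}$;
- the patterns $\partial_1,\dots,\partial_\ell$;
- the singletons $\{j\}$ with $3\le j\le\ell-2$;
- the *triples* $\{j-1,j,j+1\}$ with $2\le j\le\ell-1$.

We need four facts about them.

**(F1)** The set $\mathsf M$ is a connected component of the neighbor relation. It is a path on $\ell+1$ vertices, traversed by the moves at $1,2,\dots,\ell$.

**(F2)** Each triple has a neighbor that is not short and has no other short neighbor. Indeed, for $j\le\ell-2$, the move at $j+1$ gives $\{j-1,j+1,j+2\}$. The moves at $j-1$ and $j+2$ from this pattern keep both $j-1$ and $j+2$. The case $j=\ell-1$ follows by reflection.

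**(F3)** For $3\le j\le\ell-2$, the only short neighbor of $\{j-1,j,j+1\}$ is $\{j\}$. This follows from the move in (F2) and its reflection.

**(F4)** For $2\le j\le\ell-1$, each of $\{j\}$ and $\{j-1,j+1\}$ has a neighbor that is a triple or is not short. Use the moves at $j$ and at $j+1$, respectively.

**Lemma C.3.** *There is $c=c(\Delta)>0$ such that $\|LY\|\ge c\|Y\|$ for all $Y\in W^\circ_{\mathcal T}$.*

*Proof.* The matrix of $L$ on $W^\circ_{\mathcal T}$ has at most $\Delta\ell$ columns. Each has at most three nonzero entries, all equal to $\pm1$. Up to zero rows there are finitely many such matrices, so it suffices to prove injectivity.

Suppose $LY=0$. Write $Y=\sum_QY_QQ$, where $Y_Q=\sum_\sigma y_{\sigma,Q}\Gamma_\sigma$ involves only short patterns. By (C.2), $LY_Q=0$ for each $Q$. Fact (F2) forces the coefficients of the triples to vanish. Fact (F3) does the same for the singletons $\{3\},\dots,\{\ell-2\}$. Thus
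$$Y_Q=\sum_{\sigma\in\mathsf M}y_{\sigma,Q}\Gamma_\sigma+\sum_j\alpha_jp_j,$$
and by (F1) the map $L$ annihilates the two sums separately.

On $\mathsf M$, the matrix of $L$ is tridiagonal with nonzero off-diagonal entries. A nonzero null vector of such a matrix has nonzero first and last coordinates. So if the first sum is nonzero, both $\Gamma_{\{1\}}Q$ and $\Gamma_{\{\ell\}}Q$ are terms, up to sign. They anticommute, because $\Gamma_{\{\ell\}}\propto\Gamma_{\{1\}}p_1\cdots p_\ell$ by (F1), and $\Gamma_{\{1\}}$ anticommutes with exactly one $p_j$. They therefore give a walk of length $3$ from $p_1$ to $p_\ell$. This is impossible since $\ell\ge6$, so the first sum vanishes.

For the second sum, $L\sum_j\alpha_jp_j=\sum_j(\alpha_{j+1}-\alpha_j)D_{p_j}p_{j+1}$, so all the $\alpha_j$ are equal. If they are nonzero, each $p_jQ$ is a term up to sign. Then $Q$ is a product of two terms in $\ell>\Delta$ ways, and sparsity gives $Q=I$. But $Y$ has no $p_1$ component, a contradiction. ∎

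**Lemma C.4.** *There is $c=c(\Delta)>0$ with the following property. Every nonempty set $\mathsf B$ of short patterns contains a pattern $\sigma$ such that*
$$\|E-LF\|\ge c\|E\|$$
*whenever $E$ is a combination of strings of pattern $\sigma$ and $F$ is a combination of strings with patterns in $\mathsf B$.*

*Proof.* Let $\mathcal K=\operatorname{span}\{\Gamma_\sigma:\sigma\in\mathsf B\}$. We claim that $\mathcal K\not\subseteq L\mathcal K$. Otherwise $L\mathcal K=\mathcal K$ by dimension, so $\mathsf B$ is closed under moves. By (F2) it contains no triple. By (F4) it then lies in $\mathsf M$, and by (F1) it equals $\mathsf M$. So $L$ is an invertible skew-symmetric map on a real space of odd dimension $\ell+1$, which is impossible.

Hence some $\Gamma_\sigma$ with $\sigma\in\mathsf B$ has positive distance from $L\mathcal K$. There are finitely many choices of $\mathsf B$ and of the signs in (C.2), so this distance is at least some $c(\Delta)>0$. Writing $E=\sum_Qe_Q\Gamma_\sigma Q$ and $F=\sum_QF_QQ$ with $F_Q\in\mathcal K$, we obtain
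$$\|E-LF\|^2=\sum_Q\|e_Q\Gamma_\sigma-LF_Q\|^2\ge c^2\|E\|^2.\qquad∎$$

### C.3 The good event

Put $\Lambda=\rho N/\delta\ge2$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for a constant $C$ depending only on $\Delta$. We write $E=O^*(y)$ if $\|E\|\lesssim y$. When such bounds occur in a hypothesis, the constants in the conclusion may depend on them. Every chain of implications below has length bounded in terms of $\Delta$. Note that $\|D_A\|_{\rm op}\lesssim\|A\|$ for $A\in W$.

**Lemma C.5.** *With probability at least $1-\delta$, we have $\|h\|\lesssim1$ and $\max_u|h_u|^{-1}\lesssim1$, and the following hold for every $z$ and every $\eta>0$.*

**(E1)** *Suppose $X\in W_{\mathcal R}$, $Y\in W^\circ_{\mathcal T}$ and $V\in W$ are $O^*(1)$, and $D_HX+LY=O^*(\eta)$. Then there are $X'\in W_{\mathcal R}$ and $Y'\in W^\circ_{\mathcal T}$, both $O^*(1)$, with*
$$D_HX'+LY'+D_VX=O^*(\eta).$$

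**(E2)** *Suppose $A_0\in W^\circ$ is $O^*(1)$ and $D_HA_0=O^*(\eta)$. Then there are $A_1,\dots,A_{\Delta\ell}\in W^\circ$, all $O^*(1)$, with*
$$D_HA_j+LA_{j-1}=O^*(\eta).$$

*Proof.* Let $K=\sqrt{3N/\delta}$. By Markov's inequality, $\|h\|\le K$ except with probability $\delta/3$. By the density bound, $\min_u|h_u|\ge\delta/(6\rho N)$ except with probability $\delta/3$.

For each $z$, define two linear maps on $W^\circ$, both affine in $h$:
$$\Phi_z(h)(X+Y)=D_HX+LY,\qquad\Psi_z(h)A=D_HA .$$
Consider the pencils $\Phi_z(h+sv)$ with $v$ a coordinate vector, and the pencils $\Psi_z(h+sv)$ with $v$ the coefficient vector of $S$. There are at most $2N^2$ of them, each with fewer than $N$ columns.

Fix one pencil. Its direction $v$ is the indicator vector of $b\le\ell$ coordinates. Moving $h$ along a line parallel to $v$ only translates the polynomials $f_j$, and the nonzero ones have at most $2N^2$ roots in total. On each such line, $\gamma$-regularity therefore fails on a parameter set of length at most $4N^2\gamma$.

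Condition on the coordinates outside the support of $v$. By the chain rule, the remaining $b$ coordinates have joint density at most $\rho^b$. As new variables, take one of them and its differences with the others. This change has Jacobian $1$, and the differences lie in $[-2K,2K]$ when $\|h\|\le K$. By Fubini,
$$\mathbb P\big(\|h\|\le K\text{ and the pencil is not }\gamma\text{-regular}\big)\le4N^2\gamma\,(4K\rho)^\ell .$$
Take $\gamma=\delta/(24N^4(4K\rho)^\ell)$, so that $1/\gamma\lesssim1$. A union bound over the pencils costs a further $\delta/3$.

On the resulting event, apply Lemma C.2 after dividing the given vector by a suitable power of $\Lambda$. For $\Psi_z$ this gives (E2). For $\Phi_z$ it gives (E1) with $V=P_u$, and general $V$ follows by linearity. ∎

The rest of the proof is deterministic and takes place on this event.

### C.4 Decoupling the path from the rest of the system

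The next statement says that an operator commuting with the path cannot cancel $LY$. Set $\beta=\frac12\,3^{-4\ell}$.

**Proposition C.6.** *Let $0<\eta\le1$. If $X\in W_{\mathcal R}$ and $Y\in W^\circ_{\mathcal T}$ are $O^*(1)$ and $D_HX+LY=O^*(\eta)$, then $\|Y\|\lesssim\eta^\beta$.*

*Proof.* Separating the empty pattern from the others in the hypothesis gives
$$D_{H_{\mathcal R}}X=O^*(\eta),\qquad D_XH_{\mathcal T}=LY+O^*(\eta).\tag{C.3}$$
We will show that $X$ nearly commutes with each term $V\in\mathcal T$. Fix such a $V$, and take $X',Y'$ from (E1). Separating patterns again,
$$D_{H_{\mathcal R}}X'=O^*(\eta),\qquad D_XV=LY'-D_{X'}H_{\mathcal T}+O^*(\eta).\tag{C.4}$$

*Step 1: $X$ and $X'$ nearly commute.* Let $Z=D_XX'$. Apply (E1) to $(X,Y)$ once more, now in the direction $X'$. The empty-pattern part of its conclusion reads
$$Z=D_{H_{\mathcal R}}X''+O^*(\eta)$$
for some $X''=O^*(1)$. On the other hand, (C.1), (C.3) and (C.4) give
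$$D_{H_{\mathcal R}}Z=D_XD_{H_{\mathcal R}}X'-D_{X'}D_{H_{\mathcal R}}X=O^*(\eta).$$
By skew-symmetry,
$$\|Z\|^2=-\langle D_{H_{\mathcal R}}Z,X''\rangle+O^*(\eta)\lesssim\eta .$$
Since $Z$ involves at most $N^2$ strings, (C.1) yields
$$\|D_XD_{X'}-D_{X'}D_X\|_{\rm op}\lesssim\sqrt\eta.\tag{C.5}$$

*Step 2: a relation for $D_X^3V$.* Apply $D_X^2$ to the second equation of (C.4). Move $D_{X'}$ to the left using (C.5), and substitute for $D_XH_{\mathcal T}$ using (C.3). Since $L$ commutes with $D_X$ and $D_{X'}$, we obtain
$$D_X^3V=LF+O^*(\sqrt\eta),\qquad F=D_X(D_XY')-D_{X'}(D_XY).\tag{C.6}$$

*Step 3: induction over patterns.* For each pattern $\sigma$ occurring in $\mathcal T$, let $\mu_\sigma$ be the maximum of $\|D_XP\|$ over the terms $P$ of pattern $\sigma$. List these numbers as $\mu_1\ge\dots\ge\mu_J$, where $J\le4\ell$, and put $\mu_{J+1}=0$.

Fix $j\le J$, and let $\mathsf B$ consist of the first $j$ patterns in this list. Take $\sigma\in\mathsf B$ from Lemma C.4, and use (C.6) for a term $V$ attaining $\mu_\sigma$. The maps $D_X$ and $D_{X'}$ preserve patterns, and in each summand of $F$ the map $D_X$ acts first, on an element of $W^\circ_{\mathcal T}$. Hence the part of $F$ with patterns outside $\mathsf B$ is $O^*(\mu_{j+1})$. Lemma C.4, with $E=D_X^3V$, now gives
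$$\|D_X^3V\|\lesssim\mu_{j+1}+\sqrt\eta .$$
Since $\|V\|=1$, Jensen's inequality for the positive semidefinite map $-D_X^2$ gives $\|D_X^3V\|\ge\|D_XV\|^3$. Therefore
$$\mu_j^3\le\mu_\sigma^3\lesssim\mu_{j+1}+\sqrt\eta .$$
Downward induction on $j$ gives $\mu_1\lesssim\eta^\beta$.

It follows that $D_XH_{\mathcal T}=O^*(\eta^\beta)$. By (C.3), $LY=O^*(\eta^\beta)$, and Lemma C.3 completes the proof. ∎

### C.5 Local rigidity

Set $\kappa=\beta^{\Delta\ell}/(\Delta\ell+1)$.

**Proposition C.7.** *Let $0<\eta\le1$. If $A_0\in W^\circ$ is $O^*(1)$ and $D_HA_0=O^*(\eta)$, then the component of $A_0$ in $W^\circ_{\mathcal T}$ is $O^*(\eta^\kappa)$.*

*Proof.* Let $r=\dim W^\circ_{\mathcal T}\le\Delta\ell$, and take $A_1,\dots,A_r$ from (E2). Write $A_j=X_j+Y_j$ with $X_j\in W_{\mathcal R}$ and $Y_j\in W^\circ_{\mathcal T}$. Since $LX_j=0$, we have, with $Y_{-1}=0$,
$$D_H(X_j+Y_j)+LY_{j-1}=O^*(\eta)\qquad(0\le j\le r).$$
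The $r+1$ vectors $Y_j$ are linearly dependent. Choose a unit vector $c\in\mathbb R^{r+1}$ with $\sum_jc_jY_j=0$, and define the shifted combinations
$$\widetilde X_i=\sum_{j=i}^rc_jX_{j-i},\qquad\widetilde Y_i=\sum_{j=i}^rc_jY_{j-i}.$$
These are $O^*(1)$, we have $\widetilde Y_0=0$, and
$$D_H\widetilde X_i+L\widetilde Y_{i+1}=-D_H\widetilde Y_i+O^*(\eta)\qquad(0\le i<r).$$
If $\widetilde Y_i=O^*(\eta^{\beta^i})$, then Proposition C.6, applied with $\eta^{\beta^i}$ in place of $\eta$, gives $\widetilde Y_{i+1}=O^*(\eta^{\beta^{i+1}})$. So every $\widetilde Y_i$ is $O^*(\eta^{\beta^r})$.

We may assume $Y_0\ne0$. Let $\Theta$ be the upper triangular matrix with entries
$$\Theta_{ij}=\langle Y_0,Y_{j-i}\rangle/\|Y_0\|\qquad(0\le i\le j\le r).$$
Then $(\Theta c)_i=\langle Y_0,\widetilde Y_i\rangle/\|Y_0\|$. So the smallest singular value of $\Theta$ is $O^*(\eta^{\beta^r})$, while all its singular values are $O^*(1)$. Hence
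$$\|Y_0\|^{r+1}=\det\Theta\lesssim\eta^{\beta^r}.$$
The claim follows because $r\le\Delta\ell$ and $\eta\le1$. ∎

### C.6 Patching to a global gap

*Proof of Theorem C.1.* Work on the event of Lemma C.5. Let $A=\sum_ua_uP_u$ be a unit vector orthogonal to $H$, and suppose that $\|D_HA\|\le\eta$ for some $0<\eta\le1$. Put $\lambda_u=a_u/h_u$.

For each $z$, the operator $A-\lambda_zH$ is $O^*(1)$, has no $P_z$ component, and has the same image under $D_H$ as $A$. Apply Proposition C.7 with the path starting at $P_z$. Every neighbor $P_u$ of $P_z$ lies in $\mathcal T$, so $|(\lambda_u-\lambda_z)h_u|\lesssim\eta^\kappa$. Thus $|\lambda_u-\lambda_z|\lesssim\eta^\kappa$ on every edge of $\mathcal G$.

Fix $z$ and add these bounds along paths in $\mathcal G$, which have length less than $N$. This gives $\|A-\lambda_zH\|\lesssim\eta^\kappa$. But $\|A-\lambda_zH\|\ge1$, because $A\perp H$. Hence $\eta\ge\Lambda^{-C}$ for a constant $C$ depending only on $\Delta$. Since $\|[H,A]\|=2\|D_HA\|$, the theorem follows. ∎

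## D. Hamiltonian learning

### D.1 Algorithm

We estimate the quadratic form $A\mapsto\|[U,A]\|^2$ directly, using the standard classical-shadow estimator for processes [HKP20, KTCT23, LLC24]. Let $|u|$ be the weight of $P_u$.

1. Prepare a uniformly random product $\varrho$ of single-qubit Pauli eigenstates, and apply $U$ once.
2. Measure each qubit in an independent, uniformly random Pauli basis. Let $\varrho'$ be the product state observed.
3. Record $x_u=3^{|u|}\operatorname{tr}(P_u\varrho)$ and $y_u=3^{|u|}\operatorname{tr}(P_u\varrho')$ for all $u$.
4. Repeat $M$ times, and let $\widehat G$ be the average of $2I-xy^\top-yx^\top$.
5. Output a unit eigenvector $\widehat a$ of $\widehat G$ with smallest eigenvalue.

### D.2 Rigorous guarantees

**Theorem D.1.** *Suppose all terms have weight at most $k$ and $\pi_U>0$. Let $\varepsilon,\delta\in(0,1)$. There is a universal constant $C$ such that, if*
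$$M\ge C\,27^kN\log(2N/\delta)\,\pi_U^{-2}\varepsilon^{-2},$$
*then $\min_\pm\big\|\widehat a\pm h/\|h\|\big\|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* For Pauli strings $P$ and $P'$, the expectation $\mathbb E[\operatorname{tr}(P\varrho)\operatorname{tr}(P'\varrho)]$ equals $3^{-\mathrm{wt}(P)}$ if $P=P'$ and vanishes otherwise. Also, $\mathbb E[y_v\mid\varrho]=\operatorname{tr}(U^\dagger P_vU\varrho)$. Hence $\mathbb Ex_uy_v=\langle P_u,U^\dagger P_vU\rangle$. The matrix $G=\mathbb E\widehat G$ therefore satisfies $a^\top Ga=\|[U,A]\|^2$ for $A=\sum_ua_uP_u$. Its kernel is $\mathbb Rh$, and its next eigenvalue is $\pi_U$.

The average input is maximally mixed, so $y$ has the same law as $x$. Thus $\|x\|^2,\|y\|^2\le9^kN$ and $\mathbb Exx^\top=\mathbb Eyy^\top\preceq3^kI$.

We use the matrix Bernstein inequality [Tro15, Corollary 6.2.1]. If a random $N\times N$ matrix $R$ satisfies $\|R\|_{\rm op}\le b$ and $\mathbb ERR^\top,\mathbb ER^\top R\preceq vI$, then the mean of $M$ independent copies deviates from $\mathbb ER$ by at least $s$ in operator norm with probability at most
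$$2N\exp\Big(-\frac{Ms^2/2}{v+2bs/3}\Big).$$
Take $R=xy^\top$, $b=9^kN$, $v=27^kN$ and $s=\varepsilon\pi_U/6\le1$. Then $\|\widehat G-G\|_{\rm op}\le2s$ with probability at least $1-\delta$.

On this event, the smallest eigenvalue of $\widehat G$ has modulus at most $2s$, so $\|G\widehat a\|\le4s$. The component of $\widehat a$ orthogonal to $h$ then has norm at most $4s/\pi_U$. The error is at most $\sqrt2$ times this, which is less than $\varepsilon$. ∎

Under the normalization $\|H\|^2=n$, the operator-norm error is at most $\sqrt{nN}$ times the error in the direction. This gives the count stated in Section 2.2.

**Corollary D.2 (Connected families).** *Fix $k$ and $g$, and put $\Delta=2kg$. Let $\mathcal V$ be $(k,g)$-local, with $\mathcal G$ connected and $N\ge\Delta^{\Delta+4}$. Let $h$ be $\rho$-spread. Given $h$, let $t$ be uniform on an interval of length at least $\tau\in(0,1]$. Then there is a constant $C(k,g)$ such that*
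$$M=\big\lceil(\rho N/\tau\delta)^{C(k,g)}\,\varepsilon^{-2}\big\rceil$$
*experiments give error at most $\varepsilon$ with probability at least $1-\delta$. The same holds if $H$ is first rescaled so that $\|H\|^2=n$.*

*Proof.* Except with probability $\delta/4$, we have $\|h\|^2\le4N/\delta$, and hence $\|H\|_{\rm op}\le2N/\sqrt\delta$. Apply Theorem C.1, Proposition B.1 and Theorem D.1, each with failure probability $\delta/4$. Rescaling $H$ is the same as multiplying the time interval by $\sqrt n/\|h\|\ge\sqrt{\delta/(4N)}$, which only changes $C(k,g)$. ∎

**Remark D.3 (Fixed times).** For the unnormalized uniform, Gaussian and smoothed ensembles, $t$ need not be random. In these ensembles, the laws of $h$ and $(1+\xi)h$ differ by $O(\rho N\xi)$ in total variation. Take $\xi$ uniform on $[0,\xi_0]$, where $\xi_0$ is a small multiple of $\delta/(\rho N)$. This rescaling preserves the direction and replaces $t$ by a time uniform on $[t,t(1+\xi_0)]$. So Corollary D.2 applies to every $t\ge1/\mathrm{poly}(N)$ chosen independently of $h$, with failure probability $2\delta$.

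### D.3 Disconnected families cannot be learned

**Theorem D.4.** *Let $\mathcal V$ be any Pauli family with $\mathcal G$ disconnected. Let $h$ be standard Gaussian, and let $t$ be independent and uniform on $[0,T]$. Let $p(q,T,\varepsilon)$ be the supremum of the probability of recovering $\pm h/\|h\|$ to error $\varepsilon$, over quantum algorithms making $q$ queries to $U$, $U^\dagger$ or their controlled versions. There is a universal constant $C$ such that, for every $q$,*
$$\limsup_{T\to\infty}p(q,T,\varepsilon)\le C\varepsilon\sqrt N .$$
*The same holds if $H$ is first rescaled so that $\|H\|^2=n$.*

*Proof.* Split $\mathcal V$ into two nonempty, mutually commuting parts. Write $H=r_1E_1+r_2E_2$, where $E_j$ is a unit vector in the span of the $j$th part and $r_j>0$. The angle $\theta=\arctan(r_2/r_1)$ is independent of $(E_1,E_2)$.

Before any rescaling, $r_1$ and $r_2$ are independent chi variables, whose densities are bounded by a universal constant $C_0$. Given $r_1$, the density of $\theta$ on $(0,\pi/4]$ is at most $2C_0r_1$. The symmetric bound holds on $[\pi/4,\pi/2)$. Since $\mathbb Er_j\le\sqrt N$, the density of $\theta$ is at most $2C_0\sqrt N$.

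Let $\mathbb T_j$ be the torus obtained as the closure of $\{e^{-\mathrm isE_j}:s\in\mathbb R\}$. Each of its countably many characters restricts to $e^{\mathrm i\omega_js}$ on this subgroup, with $\omega_j=0$ only for the trivial character. For all but countably many $\theta$, we have $r_1\omega_1+r_2\omega_2\ne0$ whenever $(\omega_1,\omega_2)\ne(0,0)$. By Weyl's criterion, the pair $(e^{-\mathrm itr_1E_1},e^{-\mathrm itr_2E_2})$ then equidistributes in $\mathbb T_1\times\mathbb T_2$. So for almost every $H$, the law of $U$ converges weakly, as $T\to\infty$, to a law $\nu$ that depends only on $(E_1,E_2)$.

For a $q$-query algorithm, the probability of any output event is a $2q$-Lipschitz function of $U$ in operator norm. On a compact space, weak convergence is uniform over such $[0,1]$-valued functions. By dominated convergence, replacing $U$ by a sample from $\nu$ changes the success probability by $o(1)$, uniformly over algorithms.

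After this replacement, the output is independent of $\theta$. But the norms of the two blocks of a successful output determine $\theta$ to within $O(\varepsilon)$. By the density bound, this happens with probability $O(\varepsilon\sqrt N)$. ∎
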